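# What a Label-Noise Parameter Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logistic mixture model of Krause and Singer adds one parameter to logistic regression, the probability that a label was flipped. We ask what this parameter buys when nothing is assumed about the data. Performance is measured by the excess log-loss over the best plain logistic model, given $m$ examples in dimension $n$. Plain logistic models are known to be limited to the rate $m^{-1/2}$. We show that, up to a logarithmic factor, the optimal rate for logistic mixtures is $(n/m)^{2/3}$. Maximizing the mixture likelihood forfeits this gain, whether the noise rate is fixed or estimated. We then add a signed term to the model and obtain the rate $(n/m)^{3/4}$. No transformation of a linear score into a probability has a better exponent. Both upper bounds hold with high probability for every distribution, with no norm or moment condition. For comparators of bounded norm, a polynomial-time algorithm attains the same exponents in expectation.

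## 1. Introduction

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$, with $m\ge2$, be drawn independently from an arbitrary distribution on $\mathbb R^n\times\{-1,+1\}$. We study predictors that consist of a vector $\boldsymbol\lambda\in\mathbb R^n$ and a *link* $g:\mathbb R\to[0,1]$, and that assign probability $g(\boldsymbol\lambda\cdot\mathbf x)$ to the label $+1$. The risk $L(\boldsymbol\lambda,g)$ is the expected negative log-probability of the observed label. Log-loss boosting and logistic regression use the link $\sigma(z)=1/(1+e^{-z})$, whose loss at margin $z=y\boldsymbol\lambda\cdot\mathbf x$ is $\ell(z)=\ln(1+e^{-z})$. The *excess risk* of a predictor is
$$L(\boldsymbol\lambda,g)-L^*,\qquad L^*=\inf_{\boldsymbol\lambda'}L(\boldsymbol\lambda',\sigma).$$

Krause and Singer [8] replace $\sigma$ with the logistic mixture link
$$\sigma_\epsilon(z)=(1-\epsilon)\sigma(z)+\epsilon\,\sigma(-z).$$
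They maximize its likelihood with $\epsilon$ fixed or estimated, prove a generalization bound of order $m^{-1/2}$, and compare the result experimentally with log-loss boosting. This suggests a question. If no noise model is true, what can the parameter $\epsilon$ guarantee against the plain logistic model, and is a label flip the best correction to make?

We answer both parts. Ignoring logarithmic factors, the worst-case excess risk for $2\le n\le m$ is as follows.

| Output of the learner | Excess risk |
|---|---|
| logistic model | $\Omega(m^{-1/2})$ [5] |
| logistic mixture of maximum likelihood | $\Omega(m^{-1/2})$ (Thm. 6.1) |
| logistic mixture, best learner | $\Theta((n/m)^{2/3})$ (Thms. 3.1, 5.1) |
| any link of one linear score, best learner | $\Theta((n/m)^{3/4})$ (Thms. 3.1, 5.1) |

In Sec. 2 we extend the mixture by a signed term and prove a midpoint inequality for both models. Sec. 3 derives the distribution-free upper bounds from it, and Sec. 4 derives an efficient sampling algorithm. The lower bounds are proved in Sec. 5. Maximum likelihood is treated in Sec. 6. All results concern log-loss rather than classification error, and constants are not optimized.

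The closest earlier work is by Hazan, Koren and Levy [5]. For $n\ge2$, norm bound $B$ and $m=O(e^B)$, they show that learners which output logistic models have excess risk $\Omega(\sqrt{B/m})$; see also [11]. Our lower bounds borrow their idea of hiding a biased coin in the nearly linear part of $\ell$. Rates of order $n/m$, up to logarithms or norm-dependent terms, are attained by Bayesian mixtures [6, 4, 3], by methods that use the test instance [13, 14], and by a mixture of two logistic models [16]. These predictors are not functions of one fixed linear score. For such functions with $n\ge 2$, we know of no published worst-case rate better than $m^{-1/2}$ without a factor exponential in $B$. Nor do we know of a published lower bound above the parametric rate when the link is free. Smoothing towards the uniform label appears in [4, 16], where it bounds the loss and is counted as a cost. Here it is the source of the improvement.

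Our upper bounds use a negative variance term to absorb sampling error, a standard device in aggregation [1, 16]. Midpoints are used to this end in [7], and our blended training objective is in the spirit of Q-aggregation [9].

## 2. A Signed Mixture Model

### 2.1. The Probabilistic Model

Fix $0<a\le10^{-7}$. For $s\in\{-1,0,1\}$, let the probability of a label with margin $z$ be proportional to $e^{z/2}+sa+a^2e^{-z/2}$. The resulting link is
$$g_s(z)=\frac{e^{z/2}+sa+a^2e^{-z/2}}{2(1+a^2)\cosh(z/2)+2sa}.$$
The link $g_0$ is exactly $\sigma_\epsilon$ with $\epsilon=a^2/(1+a^2)$. The link $g_1$ adds a hidden tie that is resolved by a coin toss, with a tie probability of Davidson's form [2]. In $g_{-1}$ the tie has negative weight.

Put $r(z)=ae^{-z/2}$ and $h(z)=1/\cosh(z/2)$. The loss $\ell_s=-\ln g_s$ is
$$\ell_s=\ell-\ln(1+sr+r^2)+\ln(1+a^2+sah).\tag{1}$$
Since $a\le\frac12(e^{z/2}+a^2e^{-z/2})$, the numerator of $g_s$ is at least $a^2\cosh(z/2)$. Hence $0\le\ell_s\le\ln(4/a^2)$.

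Each link satisfies $g_s(-z)=1-g_s(z)$ and exceeds $1/2$ exactly when $z>0$, so the classifier remains $\mathrm{sign}(\boldsymbol\lambda\cdot\mathbf x)$. The derivative of $g_s$ has the sign of $1+a^2+sa\cosh(z/2)$. Thus $g_0$ and $g_1$ are increasing, while $g_{-1}$ has three monotone pieces. Clipping $g_{-1}$ to $[\epsilon,1-\epsilon]$ at prediction time makes it monotone and adds at most $a^2$ to any loss. Our upper bounds therefore also hold with monotone links.

### 2.2. A Unified View of the Two Models

We treat the two models together through an index $\nu\in\{0,1\}$. The learner may use the links $g_\nu$ and $g_{-\nu}$, so $\nu=0$ is the logistic mixture and $\nu=1$ is the signed mixture. Define
$$\rho=\begin{cases}a&\nu=0\\ a^{2/3}&\nu=1\end{cases},\qquad \eta=10^{-4}\rho,\qquad K=a^{-1/3},\qquad u=\min(\ell,K),\qquad \phi_s=\tfrac14u+\tfrac34\ell_s .$$
Note that $\rho K^2\le1$ and, since $a\le10^{-7}$, that $\ell_s\le K/4-1$.

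The logistic loss is almost linear at very negative margins, which is the cause of its slow rate. By Eq. (1), the flip refunds about $r^2$ at such margins, while the signed term refunds about $\pm r$. The latter is much larger and $r$ is convex. Taking it with a plus sign at two margins and a minus sign at their midpoint therefore supplies the missing curvature.

**Lemma 2.1:** *Let $z_1,z_2\in\mathbb R$ and $z_0=(z_1+z_2)/2$. For both $f=\ell$ and $f=\phi$,*
$$\tfrac14f_\nu(z_1)+\tfrac14f_\nu(z_2)+\tfrac12f_{-\nu}(z_0)\le\frac{u(z_1)+u(z_2)}2-\eta\big(u(z_1)-u(z_2)\big)^2+2a^2 .$$

**Proof:** Write $z_1=z_0-2d$ and $z_2=z_0+2d$, with $d\ge0$ without loss of generality. If $\ell(z_1)>K$, the right side is at least $K/2-1$, which bounds both $\ell_s$ and $\phi_s$. We may thus assume that $u=\ell$ at all three points. Since $\ell$ is convex, it suffices to treat $f=\ell$ with $2\eta$ in place of $\eta$. Let $T$ denote the left side in this case.

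For a function $F$ put $\bar F=\frac12(F(z_1)+F(z_2))$ and $J(F)=\bar F-F(z_0)$. Let $\Gamma(z)=\ln(1+r(z)+r(z)^2)$ and abbreviate $r=r(z_0)$. We use Eq. (1), the bound $\ln(1+x)\le x$, and the identity $(1-r+r^2)(1+r+r^2)=1+r^2+r^4$. For either value of $\nu$ they give
$$T\le\bar\ell+a^2-\tfrac12J(\ell)-\tfrac12\ln(1+r^2)-\tfrac\nu2J(\Gamma)+\tfrac{\nu a}2J(h).$$

Let $X=h(z_0)\sinh d$. From $\ell(z)=\ln(2\cosh(z/2))-z/2$ and $\cosh(x-d)\cosh(x+d)=\cosh^2x+\sinh^2d$ we get
$$J(\ell)=\tfrac12\ln(1+X^2),\qquad \bar h=\frac{h(z_0)\cosh d}{1+X^2}.$$
Since $\cosh d-1\le\sinh d$ and $h\le1$, we have $J(h)\le\min(X,1)$. Therefore $\frac a2J(h)\le a^2+\frac1{16}\min(X^2,1)$. Next,
$$(1+re^d+r^2e^{2d})(1+re^{-d}+r^2e^{-2d})\ge(1+r+r^2)^2+2r(\cosh d-1).$$
Hence $J(\Gamma)\ge0$ always, and $J(\Gamma)\ge\frac12\ln(1+rd^2/9)$ when $r\le1$. Combining these bounds with $\ln(1+x)\ge\frac12\min(x,1)$ yields
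$$T\le\bar\ell+2a^2-\tfrac1{72}\min(1,Y),\qquad Y=X^2+r^2+\nu rd^2 .\tag{2}$$
(When $r>1$, the term $\frac12\ln(1+r^2)$ alone exceeds $1/72$.)

Let $\Delta=\ell(z_1)-\ell(z_2)$, so that $0\le\Delta\le\min(K,4d)$. Since $2\eta\le\rho/(72\cdot64)$, it remains to show that $\min(1,Y)\ge\rho\Delta^2/64$. This is clear if $Y\ge1$, so assume $Y<1$. Note that $h(z_0)\ge e^{-|z_0|/2}$.

If $z_0\ge0$, then
$$\Delta\le 2e^{-z_0}\sinh 2d\le4X(1+X)\le8X,$$
and so $Y\ge\Delta^2/64$.

If $z_0<0$, then $Xr\ge a\sinh d$. For $\nu=0$ this gives $Y\ge2Xr\ge ad^2$. For $\nu=1$ it gives $Y\ge d^2(a^2/r^2+r)\ge a^{2/3}d^2$. In both cases $Y\ge\rho\Delta^2/16$. ∎

**Lemma 2.2:** *For every $z$ and $s=\pm\nu$,*
$$\tfrac12\big(\ell_\nu(z)+\ell_{-\nu}(z)\big)\le u(z)-\eta\big(\ell_s(z)-u(z)\big)^2+3a^2 .$$

**Proof:** We always have $\eta(\ell_s-u)^2\le\eta K^2\le10^{-4}$, which settles the case $\ell(z)>K$. Otherwise, Eq. (2) with $d=0$ bounds the left side by $u(z)+2a^2-\min(1,r^2)/72$. This suffices if $r\ge1$. If $r<1$, Eq. (1) gives $|\ell_s-u|\le2r+2a$, and $8\eta(r^2+a^2)\le r^2/72+a^2$. ∎

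**Choice of $a$.** Let $\alpha=2/3$ for $\nu=0$ and $\alpha=3/4$ for $\nu=1$. Given a complexity term $\kappa>0$, we set $a^2=\kappa^\alpha$, so that
$$\kappa/\eta=10^4a^2 .\tag{3}$$
If this makes $a>10^{-7}$, our learners predict $1/2$ and the bounds below hold trivially. Throughout, $C$ and $c$ denote positive absolute constants.

## 3. Generalization Analysis

Let $\hat{\mathbf E}$ denote the average over $S$. Given $\delta\in(0,1)$, set $\kappa=(n\ln m+\ln(1/\delta))/m$. The learner returns a pair $(\hat{\boldsymbol\lambda},\hat s)\in\mathbb R^n\times\{\nu,-\nu\}$ that minimizes $\hat{\mathbf E}\,\phi_s(y\boldsymbol\lambda\cdot\mathbf x)$ to within $a^2$. This objective is bounded and non-convex, like that of [8]. However, it charges an outlier much more than the predictor will pay for it.

**Theorem 3.1:** *For every distribution on $\mathbb R^n\times\{-1,+1\}$, with probability at least $1-\delta$,*
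$$L(\hat{\boldsymbol\lambda},g_{\hat s})\le L^*+C\left(\frac{n\ln m+\ln(1/\delta)}m\right)^{\alpha}.$$

We use the following uniform Bernstein inequality.

**Theorem 3.2:** [Maurer and Pontil [12], Thm. 6] *Let $\mathcal F$ be a class of $[0,1]$-valued functions and let $m\ge16$. Suppose that on any $2m$ points $\mathcal F$ has a sup-norm $(1/m)$-cover of size at most $N$. Then with probability at least $1-\delta$, every $F\in\mathcal F$, with sample variance $V_m(F)$, satisfies*
$$\mathbf EF\le\hat{\mathbf E}F+\sqrt{\frac{18V_m(F)\ln(10N/\delta)}m}+\frac{15\ln(10N/\delta)}{m-1}.$$

**Proof of Theorem 3.1:** Fix $\boldsymbol\lambda^*$ with $L(\boldsymbol\lambda^*,\sigma)\le L^*+a^2$. Let $z^*$ and $\hat z$ be the margins under $\boldsymbol\lambda^*$ and $\hat{\boldsymbol\lambda}$. Define
$$A=\hat{\mathbf E}\,\ell_{\hat s}(\hat z),\qquad D=\hat{\mathbf E}\,u(\hat z)-A,\qquad G=\hat{\mathbf E}\,u(z^*)-A,$$
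$$V_1=\hat{\mathbf E}\big(u(\hat z)-u(z^*)\big)^2,\qquad V_2=\hat{\mathbf E}\big(\ell_{\hat s}(\hat z)-u(\hat z)\big)^2 .$$
The learner's objective value is $A+D/4$. Apply Lemma 2.1 with $f=\phi$ to the margins of two vectors and average over $S$. The left side is a convex combination of objective values, so it is at least $A+D/4-a^2$. Taking $z_1=z_2=z^*$ gives
$$D\le4G+12a^2 .$$
Taking $z_1=\hat z$ and $z_2=z^*$ gives
$$\eta V_1\le D/4+G/2+3a^2\le\tfrac32G+6a^2 .$$
Comparing the objective with its value at $(\hat{\boldsymbol\lambda},-\hat s)$ shows that $A\le\frac12\hat{\mathbf E}(\ell_\nu(\hat z)+\ell_{-\nu}(\hat z))+a^2$. By Lemma 2.2,
$$\eta V_2\le D+4a^2\le4G+16a^2 .$$
Let $F=\ell_{\hat s}(\hat z)-u(z^*)$ and $V=\hat{\mathbf E}F^2\le2V_1+2V_2$. The last two bounds imply
$$\hat{\mathbf E}F=-G\le4a^2-\eta V/11.\tag{4}$$

We now cover the class of functions $\ell_s(y\boldsymbol\lambda\cdot\mathbf x)-u(z^*)$, whose values lie in $[-K,K]$. Since $\ell_s$ has at most three monotone pieces, the real line splits into at most $3m$ intervals on each of which $\ell_s$ varies by at most $K/m$. Given $2m$ examples, the intervals containing their margins are determined by the position of $\boldsymbol\lambda$ relative to at most $6m^2$ hyperplanes. There are at most $(Cm)^{2n}$ such positions.

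After rescaling to $[0,1]$, Theorem 3.2 applies with $\ln(10N/\delta)\le Cm\kappa$. (The condition $a\le10^{-7}$ forces $m\ge16$.) With Eq. (4) and $K\le1/\eta$ it gives
$$\mathbf EF\le4a^2-\eta V/11+C\sqrt{\kappa V}+CK\kappa\le4a^2+C'\kappa/\eta .$$
Since $\mathbf E\,u(z^*)\le L^*+a^2$, the theorem follows from Eq. (3). ∎

The loss of the predictor is $O(\ln m)$. Taking $\delta=1/m$ therefore also bounds the expected excess risk by $C(n\ln m/m)^\alpha$.

## 4. A Sampling Algorithm

We do not know how to minimize the objective of Sec. 3 efficiently. When the comparator is bounded, Lemma 2.1 gives an efficient alternative that does not even require independent examples. Let $\Lambda\subset\mathbb R^n$ be a convex body, and suppose that $|\boldsymbol\lambda\cdot\mathbf x_t|\le B$ for all $\boldsymbol\lambda\in\Lambda$ and all $t$, where $B\ge1$. Set $\kappa=n\ln(Bm)/m$. The algorithm is given in Fig. 1.

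```
For t = 1,...,m:
   π_t(λ) ∝ exp( -η Σ_{i<t} ℓ(y_i λ·x_i) )  on Λ
   Draw λ and λ' independently from π_t
   With probability 1/2:  commit to (λ, g_ν)
   Otherwise:             commit to ((λ+λ')/2, g_{-ν})
   Receive (x_t, y_t) and suffer the log-loss
End
```
*Figure 1.* The sampling algorithm.

**Theorem 4.1:** *On every fixed sequence of $m$ examples, the expected total loss of the algorithm is at most*
$$\min_{\boldsymbol\lambda\in\Lambda}\sum_{t=1}^m\ell(y_t\boldsymbol\lambda\cdot\mathbf x_t)+C\,\big(n\ln(Bm)\big)^{\alpha}\,m^{1-\alpha}.$$

**Proof:** Let $Z=y_t\boldsymbol\lambda\cdot\mathbf x_t$ with $\boldsymbol\lambda\sim\pi_t$. By Lemma 2.1, the expected loss on round $t$ is at most $\mathbf Eu(Z)-2\eta\,\mathrm{Var}\,u(Z)+2a^2$. Since $\eta K\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\ln\mathbf Ee^{-\eta\ell(Z)}\le\ln\mathbf Ee^{-\eta u(Z)}\le-\eta\,\mathbf Eu(Z)+\eta^2\,\mathrm{Var}\,u(Z).$$
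The expected loss is thus at most $2a^2-\eta^{-1}\ln\mathbf Ee^{-\eta\ell(Z)}$. Summing over $t$, the normalizing constants telescope and the total is at most
$$2a^2m-\frac1\eta\ln\mathbf E_{\boldsymbol\lambda\sim\pi_1}\exp\Big(-\eta\sum_t\ell(y_t\boldsymbol\lambda\cdot\mathbf x_t)\Big).$$
Let $\boldsymbol\lambda^*$ attain the minimum and put $\beta=1/(Bm)$. The set $(1-\beta)\boldsymbol\lambda^*+\beta\Lambda$ has $\pi_1$-measure $\beta^n$, and on it the total logistic loss exceeds the minimum by at most 2. The regret is therefore at most $2a^2m+2+m\kappa/\eta$, and Eq. (3) completes the proof. ∎

For independent examples, the predictor of a uniformly random round has expected risk at most $\min_\Lambda L(\cdot,\sigma)+C\kappa^\alpha$. Each $\pi_t$ is log-concave. When $\Lambda$ is a cube or a ball of radius $B$, it can be sampled to total variation distance $m^{-2}$ in time polynomial in $n$, $m$ and $B$ [10]. Since losses are $O(\ln m)$, this changes the bound by $O(1)$.

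## 5. Lower Bounds

We now show that both exponents are optimal, even against comparators of logarithmic norm.

**Theorem 5.1:** *Let $2\le n\le m$ and consider any learner, possibly randomized, that outputs a vector in $\mathbb R^n$ and a measurable link. There are a distribution with $\|\mathbf x\|_1\le1$ and a vector $\boldsymbol\lambda^*$ with $\|\boldsymbol\lambda^*\|_\infty\le180+5\ln m$ such that the learner's risk exceeds $L(\boldsymbol\lambda^*,\sigma)$ by $c(n/m)^{3/4}$, both in expectation and with probability at least $1/70$. If the link is always $\sigma_{\hat\epsilon}$ for some learned $\hat\epsilon\in[0,1]$, the same holds with $c(n/m)^{2/3}$.*

### 5.1. The Construction

Number the coordinates $0,\dots,k$, where $k=n-1$. We use the following parameters.

- For logistic mixtures, $\gamma=e^{-12}(k/m)^{1/3}$ and $v=e^{-22}\gamma/(1+\gamma)$.
- For arbitrary links, $\gamma=e^{-12}(k/m)^{1/4}$ and $v=e^{-10}\gamma^2$.

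Put $\tau=\ln(1/\gamma)\ge12$ and $b=20\gamma$. In both cases $\gamma^4\le v$, $\;v(\tau+12)\le1/12$ and $mv\gamma^2\le e^{-36}k$.

The distribution depends on a hidden vector $\boldsymbol\omega\in\{\pm1\}^k$ and has three kinds of examples. Below, $j$ is uniform in $\{1,\dots,k\}$.

- *Outliers* have mass $v$. Here $y=-1$ and $\mathbf x=U\mathbf e_0+\xi\mathbf e_j$, where $\xi=\pm1$ has mean $-b\omega_j$ and $U\in[\tau,\tau+1]$ is independent of $(j,\xi)$.
- *Anchors* have mass at most $1/4$ and are multiples of $\mathbf e_0$. Their law and that of $U$ are specified later and do not depend on $\boldsymbol\omega$.
- *Guards* have the remaining mass, which is at least $1/2$. Here $y$ is uniform and $\mathbf x=10\tau y\,\mathbf e_0+W\mathbf e_j$, with $W$ uniform on $[-5\tau,5\tau]$.

The comparator is $\boldsymbol\lambda^*=(1,\boldsymbol\omega)$. Dividing the instances by $15\tau$ and multiplying $\boldsymbol\lambda^*$ by $15\tau$ gives the normalization in the theorem.

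Let $L_0$ be $v\,\mathbf EU$ plus the contribution of the anchors to the comparator's risk. The comparator has margin at least $5\tau$ on guards. On an outlier with score $f\ge\tau-1$, its loss is $\ell(-f)=f+\ell(f)\le f+e\gamma$. Hence
$$L(\boldsymbol\lambda^*,\sigma)\le L_0-vb+4v\gamma.\tag{5}$$

Call an index $j\ge1$ *bad* for $\boldsymbol\lambda$ if $|\lambda_j|\ge4|\lambda_0|$, and *good* otherwise. The guards penalize bad indices under every link.

**Lemma 5.2:** *The guards of each bad index contribute at least $1/(6k)$ to the risk.*

**Proof:** If $\lambda_j\ne0$, the scores of the positive and negative guards are uniform on two intervals of length $10\tau|\lambda_j|$. Their centers are $20\tau|\lambda_0|\le5\tau|\lambda_j|$ apart. With probability at least $1/2$ the score falls in the overlap, where the label is conditionally uniform. If $\lambda_j=0$, then $\lambda_0=0$ and the score is constant. In either case the contribution is at least $\frac1{2k}\cdot\frac{\ln2}2\ge\frac1{6k}$. ∎

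**Lemma 5.3:** *For each permitted predictor $(\boldsymbol\lambda,g)$ there is a vector $\boldsymbol\theta\in[-8,8]^k$ such that, for all $\boldsymbol\omega$,*
$$L(\boldsymbol\lambda,g)\ge L_0-vb\,\frac{\boldsymbol\omega\cdot\boldsymbol\theta}k-v\gamma .$$

We prove the two cases of this lemma in Secs. 5.2 and 5.3.

**Proof of Theorem 5.1:** By Eq. (5) and Lemma 5.3, the risk exceeds that of the comparator by at least $vbR$, where $R=3/4-\boldsymbol\omega\cdot\boldsymbol\theta/k$. We apply Assouad's method [15].

Flipping $\omega_j$ changes the law of one example by a KL divergence of $\frac vk\,b\ln\frac{1+b}{1-b}\le3vb^2/k$. By Pinsker's inequality, the two laws of $S$ are within total variation distance $\sqrt{600\,mv\gamma^2/k}\le1/16$. For uniform $\boldsymbol\omega$ we get $\mathbf E[\omega_j\theta_j]\le8/16$.

Thus some $\boldsymbol\omega$ has $\mathbf ER\ge1/4$. Since $R\le35/4$, for this $\boldsymbol\omega$ we also have $R\ge1/8$ with probability at least $1/70$. Finally, $vb$ is of order $(n/m)^{2/3}$ in the first case and $(n/m)^{3/4}$ in the second. ∎

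### 5.2. Logistic Mixtures

Take $U=\tau$, and let the only anchor be $(\tau\mathbf e_0,+1)$, with mass $w=e^{-22}$. Since $v=w\sigma(-\tau)$, the convex function $\psi(\zeta)=w\ell(\zeta)+v\zeta$ is minimized at $\tau$. Moreover, $L_0=\psi(\tau)\le v(\tau+2)$.

The parameters $(\boldsymbol\lambda,\epsilon)$ and $(-\boldsymbol\lambda,1-\epsilon)$ give the same predictor, so assume $\epsilon\le1/2$. If $\lambda_0\le0$, at least half of the guards have non-positive margin. The risk is then at least $\frac14\ln2\ge L_0$, and we take $\boldsymbol\theta=0$.

Now let $\zeta=\tau\lambda_0>0$ and let $N$ be the number of bad indices. Every loss is at least $\epsilon$, so by Lemma 5.2 the guards contribute at least
$$\max\Big(\frac\epsilon2,\frac N{6k}\Big)\ge\frac\epsilon4+\frac{Nv}k(\tau+12).$$
We may therefore charge every outlier with a bad index a loss of $\tau+12$, and keep $\epsilon/4$ in reserve. For the other outliers we use
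$$-\ln\sigma_\epsilon(z)\ge-\ln(e^z+\epsilon)\ge-z-\epsilon e^{-z}.\tag{6}$$

*Case $\zeta\le\tau+12$.* Here $\lambda_0\le2$. Set $\theta_j=\lambda_j\in[-8,8]$ for good $j$ and $\theta_j=0$ otherwise. An outlier with a good index has margin $-\zeta-\xi\theta_j\ge-\tau-20$. The last term of Eq. (6) thus costs at most $v\epsilon e^{\tau+20}\le\epsilon e^{-2}$ in total, which the reserve covers. The anchor has positive margin, so its loss is at least $\ell(\zeta)$. The risk is therefore at least $\psi(\zeta)-vb\,\boldsymbol\omega\cdot\boldsymbol\theta/k$, and $\psi(\zeta)\ge L_0$.

*Case $\zeta>\tau+12$.* An outlier with a good index has margin at most $-\zeta(1-4/\tau)\le-\tau-4$. By monotonicity and Eq. (6), its loss is at least $\tau+4-\epsilon e^{\tau+4}$. The reserve again covers the last term. The risk is at least $v(\tau+4)\ge L_0$, and we take $\boldsymbol\theta=0$. ∎

### 5.3. Arbitrary Links

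Let $U$ be uniform on $[\tau,\tau+1]$. The anchors have mass $1/4$ and the form $f\mathbf e_0$, where $f$ is uniform on $I=[\tau-4,\tau+5]$ and the label is $+1$ with probability $\sigma(f)$.

If $\lambda_0=0$, all indices are bad and the guards contribute at least $1/6\ge v\,\mathbf EU$. The comparator is Bayes optimal on the anchors, so $\boldsymbol\theta=0$ works.

Otherwise we absorb $\lambda_0$ into the link and assume $\lambda_0=1$. Set $\theta_j=\lambda_j$ for good $j$ and $\theta_j=0$ otherwise. By Lemma 5.2, we may charge every outlier with a bad index a loss of $\mathbf EU$. If the link were $\sigma$ on the anchors and the remaining outliers, the bound $\ell(-f)\ge f$ would give a risk of at least $L_0-vb\,\boldsymbol\omega\cdot\boldsymbol\theta/k$. It remains to show that no link saves more than $v\gamma$ on these examples.

The scores of the anchors have density $1/36$ on $I$. The scores of the remaining outliers have a density $o(f)\le v$, supported in $I$, with total mass at most $v$. Fix $f\in I$ and put $q=\sigma(-f)\ge e^{-5}\gamma/2$ and $M=1/36+o(f)$. The fraction of negative labels at score $f$ is $\bar q=q+o(f)(1-q)/M$. The best value of the link saves
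$$M\cdot\mathrm{KL}(\bar q\,\|\,q)\le\frac{M(\bar q-q)^2}{q(1-q)}\le\frac{36\,o(f)^2}q .$$
Integrating over $I$ gives at most $72e^5v^2/\gamma\le v\gamma$. ∎

## 6. Maximum Likelihood

Finally, we show that the term $u/4$ in our training objective cannot be dropped. Let $\mathcal E$ be either $[0,1/2]$, for an estimated noise rate, or a single value $\epsilon\in(0,1/2]$ that may depend on $m$. Consider any learner that minimizes the average logistic mixture loss over $\mathbb R^n\times\mathcal E$ to within $1/m$. By [8, Sec. 4], this also covers the logistic difference loss.

**Theorem 6.1:** *For all $m\ge C$ there is a distribution on at most two examples, already in dimension one, on which this learner has expected excess risk at least $c/\sqrt m$.*

**Proof:** If $\mathcal E=\{\epsilon\}$ with $\epsilon\ge m^{-1/2}$, the single example $(1,+1)$ gives excess risk at least $\epsilon$. In the remaining cases define
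$$H(p)=\min_{\epsilon\in\mathcal E}\Big(p\ln\frac1\epsilon+(1-p)\ln\frac1{1-\epsilon}\Big),\qquad \Psi(p)=H(p)-(1-p)\ln2 .$$
We have $\Psi(0)<0$. Since $H$ is at least the binary entropy, $\Psi(1/4)>0.04$. Choose $p\in(0,1/4)$ with $\Psi(p)=m^{-1/2}$.

The distribution gives probability $p$ to $(1,+1)$ and $1-p$ to $(\iota^2,-1)$. Here $\iota>0$ is small enough that each approximation below has error at most $1/m$. The choice $\lambda=1/\iota$ shows that $L^*\le(1-p)\ln2+1/m$. Mixture predictors are of two types.

- If $\lambda\ge-1/\iota$, the loss on the second example is at least $\ln2-1/m$. The excess risk is then at least $-2/m$.
- If $\lambda<-1/\iota$, the risk is at least $H(p)-1/m$, so the excess risk is at least $m^{-1/2}-2/m$. For fixed $\epsilon$, this holds because the two examples receive probabilities at most $\epsilon+e^{-1/\iota}$ and $1-\epsilon$. For estimated $\epsilon$, the two probabilities sum to at most one and $H(p)$ is the binary entropy.

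It suffices to show that the second type is returned with constant probability. Let $\hat p$ be the frequency of the first example in $S$. Sending $\lambda\to-\infty$ shows that the infimum of the training loss is at most $H(\hat p)$. Predictors of the first type have training loss at least $(1-\hat p)\ln2-1/m$. The second type is therefore returned whenever $\Psi(\hat p)\le-m^{-1/2}$.

Let $\epsilon\le1/4$ attain the minimum in $H(p)$, and put $\mu=\ln((1-\epsilon)/\epsilon)$. Then
$$\Psi(\hat p)\le\Psi(p)+(\hat p-p)(\mu+\ln2),\qquad p(\mu+\ln2)=\Psi(p)+\ln(2-2\epsilon)\ge0.4 .$$
So it is enough that $\hat p\le p(1-5m^{-1/2})$, a deviation of at most three standard deviations. If $mp$ exceeds a large absolute constant, this event has probability at least $c$ by the Berry–Esseen theorem. Otherwise the event $\hat p=0$ has probability at least $c$. ∎
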